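# Bias of Feature Reconstruction at Optimal Codecs for Image Semantic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract—** In federated learning with semantic feature reconstruction (FedSFR), clients train a joint source-channel codec to reconstruct images, while the server runs the codec in reverse order to reconstruct features. We ask whether a codec that is optimal for the first task can also be optimal for the second. For a finite dataset with at least three separately encoded images, the answer is no, in every dimension and at every noise level. For an arbitrary vector source sent over one channel use under an average power constraint, we prove that the two tasks can agree only if the feature is exactly Gaussian. In that setting, the server's objective is therefore either biased or driven by features that the server could generate from a mean and a variance. The proofs continue the encoder's optimality condition to complex arguments and compare singularities.

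## I. Introduction

Image semantic communication commonly uses a neural encoder and decoder trained for joint source-channel coding (JSCC) [1]. Federated learning can keep such a codec up to date, but uploading model updates is expensive. Huh, Kim, and Choi [2] proposed FedSFR, in which clients with poor links upload encoder outputs instead. The parameter server (PS) passes these features through a simulated channel, the decoder, and then the encoder, and trains the model to return the original features. This step is called feature reconstruction (FR).

The analysis in [2] assumes that the FR update is aligned with the sparsification error, and it lets the server's learning rate vanish relative to the clients'. In [3], Taylor and Lipschitz arguments present FR as a surrogate for image reconstruction. In contrast, [4] finds that FR reduces the peak signal-to-noise ratio by more than 0.05 dB in about a quarter of the rounds, and corrects its direction. These works leave a basic question unasked: *if the clients have already found an optimal codec, does FR leave it alone?*

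Related work does not settle this question. Cemgil *et al.* [5] observed that trained variational autoencoders do not consistently encode their own samples, which they attribute to finite data and approximate inference. Akyol *et al.* [6] derived the optimality conditions for JSCC mappings that we use, and studied when these mappings are linear. Gaussian inputs are known to be characterized by a polynomial conditional mean [7], a linear conditional median [8], and analyticity of the minimum mean squared error (MMSE) at zero signal-to-noise ratio [9]. The last work also uses complex zeros of a moment generating function and Borel transforms. Our condition prescribes no form for either mapping and, to our knowledge, has not been studied.

Our contributions are as follows:

- In the normalized channel model of [2], we prove that FR is biased at every optimal codec that separates a finite dataset of at least three images. The FR residual is nonzero for almost every channel output.
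- Under an average power constraint, we prove the same for every finite, nonconstant feature distribution in any dimension.
- For one channel use and a general source in $\mathbb R^n$, we prove that unbiased FR forces Gaussian features. This excludes all bounded sources. For scalar sources, it leaves only uncoded Gaussian transmission.
- Without any optimality assumption on the encoder, we show that a ReLU encoder paired with its MMSE decoder is unbiased only if it is affine on the dataset.

## II. System Model

This section describes the two reconstruction tasks. Table I lists the notation. The product $\langle\cdot,\cdot\rangle$ is extended to complex vectors *bilinearly*, and $\varphi_d$ is the standard Gaussian density on $\mathbb R^d$, with $\varphi=\varphi_1$.

**TABLE I: Notation.**

| Notation | Description |
|---|---|
| $f$, $g$ | Encoder and decoder |
| $X$, $Y$ | Image and feature $f(X)$ |
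| $S$, $Z$ | Channel input and output |
| $J(x,s)$ | Cost of sending image $x$ with input $s$ |
| $m(z)$ | Posterior mean $\mathbb E[Y\mid Z=z]$ |
| $\Delta(z)$ | FR residual $f(g(z))-m(z)$ |

### A. Image Semantic Communication

An image $X\in\mathbb R^n$ is encoded as $Y=f(X)\in\mathbb R^d$, with $f$ Borel measurable. Throughout, $\mathbb E|Y|^2<\infty$ and $\mathbb E|X|^p<\infty$ for some $p>2$. After rescaling, the receiver observes $Z=S+N$ with independent $N\sim\mathcal N(0,I_d)$, and outputs $g(Z)$. We consider two power models.

- **Normalized:** $S=\rho Y/|Y|$, where $Y\ne0$ almost surely. This is the model of [2], with $\rho=1/\sigma$ for noise variance $\sigma^2$.
- **Average power:** $S=Y$, and power is charged through a multiplier $\lambda>0$, as in [6].

Put $G(s)=\mathbb E\,g(s+N)$ and $Q(s)=\mathbb E|g(s+N)|^2$. The cost of sending $x$ with input $s$ is

$$J(x,s)=|x|^2-2\langle x,G(s)\rangle+Q(s)+\lambda|s|^2 .$$

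The last term is constant in the normalized model. The clients minimize $\mathbb E J(X,S)$.

If $S$ takes finitely many values $s_1,\dots,s_L$, with probabilities $\pi_i>0$, we write $x_i=\mathbb E[X\mid S=s_i]$ and $y_i=\mathbb E[Y\mid S=s_i]$. In the normalized model, $y_i=r_is_i$ with $r_i>0$.

### B. Feature Reconstruction

We give the PS ideal features, produced by the current encoder from the true source. It holds them fixed and minimizes

$$F_s=\mathbb E|f(g(Z))-Y|^2=\mathbb E|m(Z)-Y|^2+\mathbb E|\Delta(Z)|^2 .$$

The first term is the minimum over all codecs when $n\ge d$. We call FR **unbiased** at $(f,g)$ if $\Delta(Z)=0$ almost surely, and **biased** otherwise.

## III. Feature Reconstruction at Matched Codecs

We need only first-order optimality of the codec.

**Assumption 1 (matched codec).**

(i) The decoder is $g(z)=\mathbb E[X\mid Z=z]$.

(ii) For each source image or decoded image $x$, the input that $f$ assigns to $x$ is a stationary point of $J(x,\cdot)$. In the normalized model, stationarity is on the sphere $|s|=\rho$, and nothing is required where $f(x)=0$.

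On source images, these are the usual necessary conditions [6]. Decoded images are included because FR evaluates the encoder on them. This part is automatic for an optimal continuous encoder when the source has convex support. For a finite dataset, it says that the encoder remains optimal beyond its training images. It always holds for the encoder that minimizes $J(x,\cdot)$ at every $x$.

Under (i), unbiasedness means $f(\mathbb E[X\mid Z])=\mathbb E[f(X)\mid Z]$, so every affine encoder is unbiased. For ReLU networks there is a converse.

**Proposition 1.** *Let $X$ range over a finite dataset whose images have distinct channel inputs, and assume only (i). If $f$ has finitely many affine pieces and $\Delta=0$ on a set of positive measure, then $f$ agrees with a single affine map on the dataset.*

*Proof.* Some piece satisfies $Ag(z)+b=m(z)$ on a set of positive measure, and hence everywhere by analyticity. By Bayes' rule,

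$$\sum_i\pi_ie^{\langle z,s_i\rangle-|s_i|^2/2}(Ax_i+b-y_i)\equiv0 .$$

The exponentials are linearly independent, so $y_i=Ax_i+b$ for all $i$. ∎

For general encoders, the following lemma eliminates $f$ from the problem.

**Lemma 1.** *Under Assumption 1, $G$ and $Q$ extend to entire functions. Suppose that $\Delta=0$ on a set of positive measure. In the average power model,*

$$\langle g(z),\partial_jG(m(z))\rangle=\tfrac12\partial_jQ(m(z))+\lambda m_j(z)\tag{1}$$

*for all $z\in\mathbb R^d$ and all $j$. In the normalized model with $3\le L<\infty$ inputs, $\rho m(z)/|m(z)|$ is stationary for $J(g(z),\cdot)$ whenever $m(z)\neq0$.*

*Proof.* Let $M(z)=\mathbb E\,e^{\langle z,S\rangle-|S|^2/2}$. Then

$$g(z)=\mathbb E\big[Xe^{\langle z,S\rangle-|S|^2/2}\big]/M(z),$$

and the same formula with $Y$ gives $m$. The exponential has modulus at most $e^{|\operatorname{Re}z|^2/2}$, so $M$ and both numerators are entire of order at most two. On $\mathbb R^d$ we have $M(z)\ge ce^{-C|z|}$, and Jensen's inequality gives

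$$|g(z)|^p\le Ce^{|z|^2/2+C|z|}.\tag{2}$$

Since $p>2$, the functions $G$ and $Q$ are entire. Both sides of (1) are real-analytic and agree where $\Delta=0$, so they agree everywhere.

The same argument applies to the tangential gradient in the normalized model, provided that $\{m=0\}$ is null and has connected complement. Now $m$ is a positive multiple of the gradient of $\sum_i\pi_ir_ie^{\langle z,s_i\rangle}$. This function is strictly convex on the span of the $s_i$ and constant in orthogonal directions. The span has dimension at least two, so $\{m=0\}$ is empty or an affine subspace of codimension at least two. ∎

## IV. Bias Analysis

We first treat the setting of [2]. The proofs for this section are in the appendices.

**Theorem 1.** *In the normalized model, let a matched codec use $3\le L<\infty$ inputs with distinct centroids $x_i$. Then, for every $n$, $d$, and $\rho>0$, we have $\Delta(z)\ne0$ for almost every $z$.*

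The hypothesis holds whenever at least three training images receive pairwise distinct inputs and no others are merged with one another. The obstruction comes from the two closest inputs. A similar statement holds in the other power model.

**Theorem 2.** *In the average power model, let a matched codec use $2\le L<\infty$ inputs. Then, for every $n$, $d$, and $\lambda>0$, we have $\Delta(z)\ne0$ for almost every $z$.*

For general feature distributions, there need not be isolated inputs to examine. We examine the complex poles of the decoder instead, using the next lemma.

**Lemma 2.** *Let $A_1,\dots,A_r$ be meromorphic on $\mathbb C$, without real poles, and with $\int_{\mathbb R}|A_i(z)|e^{T|z|}dz<\infty$ for every $T$. Let $b_1,\dots,b_r$ be meromorphic at $\infty$. Suppose that*

$$\sum_ib_i(y)\int_{\mathbb R}A_i(z)e^{yz}dz=0$$

*for all large $|y|$. Then, for every $z_1\in\mathbb C$ and all large $|y|$,*

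$$\sum_ib_i(y)\operatorname*{Res}_{z=z_1}A_i(z)e^{yz}=0 .$$

Lemma 2 is an application of the classical Borel–Laplace correspondence. It turns the nonlocal identity (1) into a separate condition at each pole.

**Theorem 3.** *In the average power model with $d=1$ and arbitrary $n$, let a matched codec have a nonconstant feature $Y$. If $\Delta=0$ on a set of positive measure, then $Y$ is Gaussian.*

**Corollary 1.** *Consider a matched codec with $d=1$, average power, and nonconstant $Y$.*

*(a) If $X$ is bounded, then $\Delta(z)\neq0$ for almost every $z$.*

*(b) If $n=1$ and FR is unbiased, then $X$ is Gaussian and $Y$ is almost surely an affine function of $X$.*

According to Theorem 3, FR can be unbiased only when the uploaded features follow a law determined by their mean and variance. The PS receives them without the images, so these two numbers would suffice to simulate them.

The theorems also bear on the analysis in [2]. Wherever $f$ has a Jacobian of rank $d$, the gradient of the FR loss with respect to the decoder output is $2Df(g(z))^{\mathsf T}\Delta(z)$, which is nonzero when $\Delta(z)\ne0$. If the networks can follow this descent direction, the PS moves away from a matched codec even without sparsification or client drift. In Assumption 1 of [2], the sparsification error is then zero while the server update is not, so that assumption fails for every $\epsilon<1$. This gives a structural reason for letting the ratio of learning rates vanish.

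## V. Examples

We give four exactly solvable cases, in place of simulations, to show the role of the hypotheses.

**Gaussian Source.** Let $X\sim\mathcal N(0,1)$, $f(x)=\sqrt Px$, and $g(z)=\sqrt Pz/(1+P)$. This codec is optimal at power $P$ [10]. With $\lambda=(1+P)^{-2}$, the input $f(x)$ minimizes $J(x,\cdot)$ for every $x$. Since $f$ is linear, FR is unbiased. Thus the exception in Theorem 3 and Corollary 1(b) occurs.

**Isotropic Source.** In the normalized model, let $X$ be uniform on the unit sphere of $\mathbb R^d$ and let $f(x)=x$. By symmetry, $Q$ is constant on $|s|=\rho$, and $G(s)$ is a fixed positive multiple of $s$ there. The codec is matched and unbiased, so Theorem 1 needs finiteness. Here too, the PS could generate the features itself.

**Interpolating Encoder.** On affinely independent images, an affine encoder can realize any features, including optimal ones, and FR is then unbiased. Hence the condition on decoded images in Assumption 1 cannot be dropped.

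**Noiseless Channel.** A nearest-neighbor quantizer with distinct reproduction points maps each reproduction point to its own index. Its FR loss is therefore zero. The conflict in Theorems 1 and 2 is caused by channel noise.

## VI. Conclusion

We showed that feature reconstruction is biased at matched codecs on finite datasets in every dimension, and that for one channel use it can be unbiased only with Gaussian features. These results concern the optimum and do not contradict the early-training gains reported in [2]. Two questions remain open. We have not bounded the size of the bias, which may be small when the noise is weak. We also have not determined whether Theorem 3 extends to $d\ge2$ for features with infinite support.

## Appendix A: Proof of Theorem 1

Suppose that $\Delta=0$ on a set of positive measure. The posterior weights are $w_i(z)\propto\pi_ie^{\langle z,s_i\rangle}$, with $g=\sum_iw_ix_i$ and $m=\sum_iw_iy_i$.

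**Step 1: An identity on a great circle.** Let $s_1,s_2$ be a closest pair of inputs, at distance $\ell$. Since $L\ge3$, they are not antipodal. Hence

$$s_{1,2}=Ae_1\pm\tfrac\ell2e_2$$

with $A>0$ and orthonormal $e_1,e_2$. For $i\ge3$, averaging $\langle s_i,s_j\rangle\le\rho^2-\ell^2/2$ over $j=1,2$ gives

$$\langle s_i,e_1\rangle\le A-\delta,\qquad\delta=\ell^2/(4A).\tag{3}$$

At $z=Re_1+te_2$, the weights therefore tend to $(w(t),1-w(t),0,\dots,0)$ as $R\to\infty$. Here $w(t)=1/(1+e^{-\ell(t-t_*)})$ for some real $t_*$. By Lemma 1 and continuity, for every $w\in(0,1)$, the input in the direction of $wy_1+(1-w)y_2$ is stationary for the image $wx_1+(1-w)x_2$.

Write

$$s(\vartheta)=\rho(e_1\cos\vartheta+e_2\sin\vartheta)=\alpha(\vartheta)y_1+\beta(\vartheta)y_2 .$$

For real $\vartheta$ near $0$, both $\alpha$ and $\beta$ are positive. Taking $w=\alpha/(\alpha+\beta)$ yields

$$(\alpha+\beta)\frac{d}{d\vartheta}Q(s(\vartheta))=2\Big\langle\alpha x_1+\beta x_2,\frac{d}{d\vartheta}G(s(\vartheta))\Big\rangle.\tag{4}$$

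Both sides are entire in $\vartheta$. Set $\vartheta=\mathrm i\tau$ with $\tau\to+\infty$, and let $R=\rho\sinh\tau$ and $R'=\rho\cosh\tau$. Then

$$s=R'e_1+\mathrm iRe_2,\qquad\frac{ds}{d\vartheta}=-\mathrm iRe_1+R'e_2,$$

$$\alpha=\frac{R'/A+2\mathrm iR/\ell}{2r_1},\qquad\beta=\frac{R'/A-2\mathrm iR/\ell}{2r_2}.$$

In particular, $\alpha,\beta=O(R)$ and $|\alpha+\beta|\asymp R$.

**Step 2: Reduction to two inputs.** Put $b=\pi/\ell$ and $\Lambda=e^{R^2/2-bR}$. We claim that, for every polynomial $P$,

$$\int P(w_1,\dots,w_L)\,\varphi_d(z-s)\,dz=\int P(w,1-w,0,\dots,0)\,\varphi(t-\mathrm iR)\,dt+o(\Lambda).\tag{5}$$

Write $z=R'e_1+te_2+v$ with $v\perp e_2$, so that $\varphi_d(z-s)=\varphi_{d-1}(v)\varphi(t-\mathrm iR)$. Let $H(t,v)$ be the difference of the two values of $P$. It is bounded for real arguments.

Set $\kappa=\delta/(8\rho)$ and $\eta=b-\min\{b/2,\delta/4\}$, and consider the box

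$$|v|\le\kappa R,\qquad|\operatorname{Re}t|\le\kappa R,\qquad0\le\operatorname{Im}t\le\eta .$$

In this box, the arguments of the terms $T_i=\pi_ie^{\langle z,s_i\rangle}$ for $i=1,2$ differ by at most $\ell\eta<\pi$. Hence $|T_1+T_2|\ge c(|T_1|+|T_2|)$. Also, $T_1/(T_1+T_2)=w(t)$. By (3), for $i\ge3$,

$$|T_i/T_1|\le Ce^{-\delta R'+4\rho\kappa R}\le Ce^{-\delta R/2}.$$

Thus, for large $R$, the function $H$ is holomorphic in $t$ and is $O(e^{-\delta R/2})$ on the box.

For $|v|\le\kappa R$, move the segment $|t|\le\kappa R$ up to $\operatorname{Im}t=\eta$, using

$$|\varphi(t-\mathrm iR)|=\varphi(\operatorname{Re}t)\,e^{(R-\operatorname{Im}t)^2/2}.$$

The top side contributes $O(\Lambda e^{-\delta R/4})$. The vertical sides and the real region outside the box contribute $O(e^{R^2/2-\kappa^2R^2/4})$. This proves (5).

**Step 3: Comparison of orders.** Let $\partial_1,\partial_2$ denote derivatives along $e_1,e_2$. Since

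$$\partial_jw_i=w_i\Big\langle e_j,\,s_i-\sum_lw_ls_l\Big\rangle,$$

both $\partial_jg$ and $\partial_j\langle g,g\rangle$ are polynomials in the weights. Their Gaussian convolutions are $\partial_jG$ and $\partial_jQ$.

For $j=1$, these polynomials vanish at $(w,1-w,0,\dots,0)$. By (5), $\partial_1G(s)$ and $\partial_1Q(s)$ are $o(\Lambda)$.

For $j=2$, they reduce to the $t$-derivatives of $g_0$ and $\langle g_0,g_0\rangle$, where $g_0=x_2+w(t)(x_1-x_2)$. Shift the contour in (5) to $\operatorname{Im}t=2b$, where $w$ is bounded. The shifted integral is $o(\Lambda)$. The only pole crossed is the simple pole $t_0=t_*+\mathrm ib$ of $w$, and

$$|\varphi^{(k)}(t_0-\mathrm iR)|\asymp R^k\Lambda .$$

At $t_0$, the function $g_0'$ has a double pole. The function $\langle g_0,g_0\rangle'$ has a triple pole, with leading coefficient $-2|x_1-x_2|^2/\ell^2\ne0$. Hence

$$\partial_2G(s)=O(R\Lambda),\qquad|\partial_2Q(s)|\asymp R^2\Lambda .$$

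The left side of (4) thus has modulus $\asymp R^4\Lambda$, while the right side is $O(R^3\Lambda)$. This is a contradiction. ∎

## Appendix B: Proof of Theorem 2

Suppose that (1) holds. Choose an edge of the polytope $\operatorname{conv}\{y_i\}$, taking the polytope itself if it is a segment. Write its line as $\{y_0+\tau u\}$, with $|u|=1$ and $y_0\perp u$. Choose $\nu$ so that $\langle\nu,y_i\rangle$ is maximal exactly for the features on this edge.

Along $z=tu+R\nu$ with $R\to\infty$, we have $g\to g_E(t)$ and $m\to y_0+m_E(t)u$. Here $g_E$ is meromorphic and $m_E=M_E'/M_E$, where

$$M_E(t)=\sum_{y_i\text{ on the edge}}\pi_ie^{t\langle u,y_i\rangle-|y_i|^2/2}.$$

The component of (1) along $u$ becomes

$$\langle g_E(t),\partial_uG(y_0+m_E(t)u)\rangle=\tfrac12\partial_uQ(y_0+m_E(t)u)+\lambda m_E(t).\tag{6}$$

This identity extends to all complex $t$ with $M_E(t)\ne0$.

By Hadamard's theorem, a zero-free entire function of exponential type is a single exponential. Since $M_E$ has at least two terms, it has a zero, where $m_E$ has a simple pole. Near that pole we can solve $m_E(t)=\tau$ for every large real $\tau$, and $g_E(t)$ then grows at most polynomially in $\tau$.

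On the other hand, $|\partial_ug(z)|$ is at most a constant times the posterior mass of the features that do not maximize $\langle u,\cdot\rangle$. At $z=y_0+\tau u+N$, this mass is at most $Ce^{-c\tau+C|N|}$ for some $c>0$. As $g$ is bounded, $\partial_uG$ and $\partial_uQ$ at $y_0+\tau u$ are $O(e^{-c\tau})$. Then (6) gives $\lambda\tau\to0$ as $\tau\to+\infty$, a contradiction. ∎

## Appendix C: Proof of Lemma 2

Let $K\ge0$ bound the orders of the poles at $z_1$. After dividing by a power of $y$, we may write $b_i(y)=\sum_{j\ge K}b_{ij}y^{-j-1}$, convergent for large $|y|$. The function

$$B_i(t)=\sum_{j\ge K}b_{ij}t^j/j!$$

is entire of exponential type. For $k\le K$ and large $\operatorname{Re}y$,

$$\int_0^\infty B_i^{(k)}(t)e^{-yt}dt=y^kb_i(y).\tag{7}$$

For real $x$, define

$$U(x)=\sum_i\int_x^\infty B_i(z-x)A_i(z)\,dz .$$

By Fubini's theorem, (7), and the hypothesis, $\int U(x)e^{yx}dx=0$ for large $\operatorname{Re}y$. Uniqueness of the Fourier transform gives $U\equiv0$, that is,

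$$\sum_i\int_0^xB_i(z-x)A_i(z)\,dz=\sum_i\int_0^\infty B_i(z-x)A_i(z)\,dz .$$

The right side is entire in $x$. Continue the left side around a loop from $0$ that encircles $z_1$ once and no other pole. Its increment must vanish, so

$$\operatorname*{Res}_{z=z_1}\sum_iB_i(z-x)A_i(z)=0$$

for $x$ near $0$, and hence for all $x$.

If $A_i$ has principal part $\sum_ka_{ik}(z-z_1)^{-k-1}$, this reads $\sum_{i,k}a_{ik}B_i^{(k)}(t)/k!\equiv0$. By (7),

$$\sum_ib_i(y)\sum_ka_{ik}y^k/k!=0 .$$

Multiplying by $e^{yz_1}$ gives the claim. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

We use three classical results.

- *Hadamard:* an entire function of order at most two with finitely many zeros is a polynomial times $e^{q}$, where $q$ is a polynomial of degree at most two.
- *Picard:* a nonconstant meromorphic function on $\mathbb C$ omits at most two values.
- *Bertrand:* every interval $(k,2k]$ with integer $k\ge1$ contains a prime.

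Here $M(z)=\mathbb Ee^{zY-Y^2/2}$ and $m=M'/M$. If $M$ has no zero, then $M=e^q$. The law of $Y$ tilted by $e^{-y^2/2}$ is then Gaussian, and so is the law of $Y$. This is the standard argument from Cramér's theorem; see also [9].

Suppose instead that $M$ has a zero $z_0$, of multiplicity $a$. It is not real. Since $m(z)=a/(z-z_0)+O(1)$, there is a local inverse

$$\zeta(y)=z_0+a/y+O(y^{-2}),$$

and $\gamma=g\circ\zeta$ is meromorphic at $\infty$. Identity (1) extends to all complex $z$ with $M(z)\neq0$. Therefore, for large $|y|$,

$$\langle\gamma(y),G'(y)\rangle=\tfrac12Q'(y)+\lambda y.\tag{8}$$

**Step 1: The decoder has a pole at $z_0$.** Otherwise, $\gamma$ is holomorphic at $\infty$. For large real $y$, the function $\gamma_r=\operatorname{Re}\gamma$ then satisfies (8), and $\gamma_r'=O(y^{-2})$. Let

$$D(y)=\mathbb E|g(y+N)-\gamma_r(y)|^2\ge0 .$$

By (8) and $|\gamma_r-G|\le\sqrt D$,

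$$D'=-2\lambda y+2\langle\gamma_r',\gamma_r-G\rangle\le-2\lambda y+Cy^{-2}(1+D).$$

The positive function $(1+D)e^{C/y}$ thus has derivative at most $-2\lambda y$ for all large $y$, which is impossible.

Hence $g(z)=c(z-z_0)^{-k}+\cdots$ with $k\ge1$ and $0\ne c\in\mathbb C^n$. Consequently,

$$\gamma(y)=c\,(y/a)^k+O(y^{k-1}).$$

**Step 2: Localization.** After multiplication by $e^{y^2/2}$, equation (8) is a relation of the type in Lemma 2. The functions $A_i$ are $e^{-z^2/2}$ times $1$, $\langle g,g\rangle$, $z\langle g,g\rangle$, and the components of $g$ and $zg$. Their integrability follows from (2). The term $\lambda y$ has no residue. For every $z_1$, we obtain

$$\langle\gamma(y),G_1'(y)\rangle=\tfrac12Q_1'(y),\tag{9}$$

where

$$G_1(y)=\operatorname*{Res}_{z=z_1}g(z)e^{-(y-z)^2/2},\qquad Q_1(y)=\operatorname*{Res}_{z=z_1}\langle g(z),g(z)\rangle e^{-(y-z)^2/2}.$$

**Step 3: The zero is double and the pole is simple.** Since $g$ is real on $\mathbb R$, it has a pole of order $k$ at $\bar z_0$, with leading coefficient $\bar c$. Take $(z_1,c_1)$ to be $(z_0,c)$ or $(\bar z_0,\bar c)$, and put $h=y-z_1$. Expanding $e^{-(y-z)^2/2}=e^{-h^2/2}e^{ht-t^2/2}$ in $t=z-z_1$ gives

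$$G_1'=-e^{-h^2/2}\Big(\frac{c_1y^k}{(k-1)!}+O(y^{k-1})\Big),$$

$$Q_1'=-e^{-h^2/2}\Big(\frac{\langle c_1,c_1\rangle y^{2k}}{(2k-1)!}+O(y^{2k-1})\Big).$$

Comparing coefficients of $y^{2k}$ in (9), we find

$$\frac{(2k)!}{k!}\,\langle c,c_1\rangle=a^k\langle c_1,c_1\rangle .$$

For $c_1=\bar c$, the left side is positive, so $\langle c,c\rangle\ne0$. For $c_1=c$, we then get

$$a^k=(k+1)(k+2)\cdots(2k).$$

A prime in $(k,2k]$ divides this product exactly once. Since $a$ is an integer, it follows that $k=1$ and $a=2$.

**Step 4: The posterior mean omits $z_0$.** Write $g(z)=c/(z-z_0)+c_0+\cdots$. At $z_1=z_0$, the residues are exactly

$$G_1=c\,e^{-h^2/2},\qquad Q_1=\big(\langle c,c\rangle h+2\langle c,c_0\rangle\big)e^{-h^2/2}.$$

Substituting these into (9) and setting $y=m(z)$ yields

$$2\big(m(z)-z_0\big)\langle g(z)-c_0,c\rangle=\langle c,c\rangle\big((m(z)-z_0)^2-1\big).$$

This holds near $z_0$, and hence wherever $M(z)\neq0$. If $m(z)=z_0$ at any point, it gives $\langle c,c\rangle=0$, contradicting Step 3.

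Thus every zero of $M$ is a value omitted by $m$. The zeros come in conjugate pairs, so by Picard's theorem there are exactly two distinct zeros. By Hadamard's theorem, $m$ is then a nonconstant rational function. Such a function omits at most one value on $\mathbb C$. This contradiction proves Theorem 3. ∎

**Proof of Corollary 1.** (a) If $X$ is bounded, then so are $g$, $G'$, and $Q'$. Stationarity at source images gives

$$\lambda Y=\langle X,G'(Y)\rangle-\tfrac12Q'(Y).$$

Hence $Y$ is bounded and cannot be a nonconstant Gaussian.

(b) By Theorem 3, $m$ is affine and increasing, and the posterior of $Y$ is $\mathcal N(m(z),v)$ for a constant $v>0$. Since $f\circ g=m$ almost everywhere, the analytic function $g$ is injective on a set of full measure. It is therefore strictly monotone, and $G'$ never vanishes.

Put $\psi(y)=(Q'(y)/2+\lambda y)/G'(y)$. Stationarity gives $X=\psi(Y)$, and (1) gives $g=\psi\circ m$. Thus $\psi$ is monotone and

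$$\psi(y)=\mathbb E\,\psi(y+\sqrt vN)\qquad\text{for all }y .$$

We finish with the classical martingale argument for harmonic functions of a random walk. For each $h>0$, the continuous function $\psi(\cdot+h)-\psi$ has constant sign and satisfies the same equation. Along the Gaussian random walk, it is a martingale of constant sign and so converges almost surely. The walk visits every open interval infinitely often, so this function is constant. Hence $\psi$ is affine and nonconstant, and $X=\psi(Y)$ is Gaussian. ∎
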